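# COUNTING HIDDEN CLIQUES FROM PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much of a network must be read in order to count its hidden cliques. We work in the heterogeneous model of Liu and Liu, with $n$ vertices, bounded expected degrees and positive out-weights. Any clique can be split into several without changing the limiting local statistics, so a reliable count must rule this out. For almost every choice of parameters we find the exponent of the number of adaptive queries this takes. Each clique $A$ has an exponent $\alpha_A\in(1/2,1]$, defined by a product of random matrices. If $\beta<\alpha_A$, no algorithm making $n^\beta$ queries can tell the model from one in which only $A$ is split. If $\max_A\alpha_A<\beta<1$, a procedure that knows no model parameter returns the exact count in time $n^{\beta+o(1)}$, however the cliques are split.

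***Index Terms*—** Community detection, number of communities, query complexity, random matrix products

## 1. INTRODUCTION

Clustering algorithms usually need the number of communities as an input. Liu and Liu [1] asked how to decide, before partitioning, whether noisy data support a clique structure, and how to find the number of cliques when each has its own size and weights. In applications such as tracing a spam campaign, the network is also uncovered one vertex at a time. The cost of such a check is then the number of vertices inspected.

Most work on counting assumes that the whole graph is available. At bounded degree, spectral estimators count the eigenvalues above the Kesten–Stigum threshold [2, 3, 4]. Low-degree limits for testing one number of communities against another appear in [5, 6]. Work on query access goes back to the $\sqrt n$ lower bound of [7]. Well-separated expanding clusters of small outer conductance $\epsilon$ can be tested and recovered with $n^{1/2+O(\epsilon)}$ queries [8, 9, 10], and testing needs $n^{1/2+\Omega(\epsilon)}$ [9]; see also [11, 12, 13]. The bounds of [9] do not identify the exponent, and the lower bound tests against a structureless model.

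This leaves two questions. 1) How many queries are needed to tell one heterogeneous clique structure from a finer one? 2) Can this number be attained without knowing the structure?

We answer both at the level of the exponent, for almost every bounded-degree instance of the model in [1]. Each clique $A$ has a decreasing function $\Psi_A$. If $\Psi_A(4)>0$ and $p_A$ is its zero, then deciding whether $A$ is one clique or several costs

$$n^{\,p_A/(2p_A-4)+o(1)}$$

queries. Otherwise at least $n^{1-o(1)}$ queries are needed, and we do not claim that the whole graph suffices. The function $\Psi_A$ involves more than eigenvalues. It measures how well a crawler can recognize, from the surrounding graph, that a path stays inside $A$.

Section 2 defines the model and the exponent. Section 3 proves the lower bound and the matching upper bound. Section 4 gives explicit bounds and examples, and Section 5 concludes.

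## 2. PROBLEM FORMULATION AND PRELIMINARIES

Fix $k$ cliques with proportions $\pi_a>0$ and weights $w_a^{in}>w_a^{out}>0$, and put

$$W_{aa}=w_a^{in},\qquad W_{ab}=\tfrac12(w_a^{out}+w_b^{out})\quad(a\ne b).$$

Each of $n$ vertices draws its clique independently from $\pi$. Vertices in cliques $a,b$ are joined independently with probability $W_{ab}/n$. Write

$$M_{ab}=W_{ab}\pi_b,\quad d_a=\sum_bM_{ab},\quad \theta_a=\pi_a(w_a^{in}-w_a^{out}),\quad \lambda_a=\theta_a/M_{aa}<1.$$

A *query* names a vertex and returns all its neighbors. Algorithms may be adaptive and randomized, and their *view* is the list of queries and answers. Constants $c,C$ do not depend on $n$, $\tilde O$ hides powers of $\log n$, and "whp" means with probability tending to one.

**Splitting.** Let $\nu$ be a positive probability vector. To *split* clique $A$, replace it by cliques $x$ with proportions $\pi_A\nu_x$, out-weight $w_A^{out}$ and in-weights $w_A^{out}+(w_A^{in}-w_A^{out})/\nu_x$. Splitting any set of cliques, possibly empty, gives a *refinement* $(\tilde\pi,\tilde W)$ of the *base* model. It belongs to the same family. A vertex $v$ then has a *label* $\sigma_v$, its clique in the refinement, and a *class*, its clique in the base.

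Let $\phi^A$ be a vector of functions of the label that vanish outside $A$ and, together with the constant, form an orthonormal basis of $L^2(\nu)$. Inside $A$ we have $\mathbf 1[x=y]/\nu_x=1+\phi^A(x)\cdot\phi^A(y)$. Hence, for labels $x,y$ of classes $a,b$,

$$\tilde W_{xy}=W_{ab}+\sum_{A\text{ split}}(w_A^{in}-w_A^{out})\,\phi^A(x)\cdot\phi^A(y).\tag{1}$$

**Trees.** Locally the graph is a tree in which a node of label $x$ has independent Poisson$(\tilde W_{xy}\tilde\pi_y)$ numbers of children of each label $y$. We list children in random order. The definitions give:

**(T)** The shape of the tree and the classes have the same law in every refinement. Given these, a node of class $A$ with a parent of class $A$ inherits the parent's label with probability $\lambda_A$. In every other case a node of class $A$ draws its label from $\nu$.

Let $\mathsf T_b$ be the law of the unlabelled tree with root of class $b$. In the *$\varepsilon$-marked* tree, each node is marked independently with probability $\varepsilon$, and marked nodes display their class. The model is *stable* if, as $\varepsilon\to0$, the posterior of the root's class given the marked tree converges in probability to its posterior given the unmarked tree.

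For a path descending from the root, the $i$th *side tree* is the subtree at depth $i$ with the branch continuing the path removed. The Mecke formula for Poisson processes gives the following *path formula*. The expected number of paths with classes $b_0,\dots,b_r$, given $b_0$, is $\prod_i M_{b_{i-1}b_i}$. Under this counting measure, the side trees and the subtree of the endpoint are independent with laws $\mathsf T_{b_i}$. The same holds with marks.

**The exponent.** Fix $A$. Let $L(S)$ be the diagonal matrix with entries $(d\mathsf T_b/d\mathsf T_A)(S)$, using absolutely continuous parts. Its $A$th entry is 1. For independent $S_i\sim\mathsf T_A$ and $p>1$, define

$$Z_r=\mathbf 1^{\mathsf T}L(S_1)ML(S_2)\cdots ML(S_r)\mathbf 1,$$

$$\Psi_A(p)=p\log\theta_A+\lim_{r\to\infty}\frac1r\log E Z_r^{1-p},\tag{2}$$

$$p_A=\inf\{p\ge4:\Psi_A(p)<0\},\qquad \alpha_A=\frac{p_A}{2p_A-4}.\tag{3}$$

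Define $\Psi_A^{(h)}$ and $\Psi_A^\varepsilon$ in the same way from trees cut at depth $h$ and from marked trees.

**Proposition 1.**

*(a) The limit in (2) exists, and $\Psi_A$ is continuous and strictly decreasing to $-\infty$. Thus $\alpha_A\in(1/2,1]$, and $\alpha_A<1$ exactly when $\Psi_A(4)>0$.*

*(b) $\Psi_A^{(h)}\to\Psi_A$ pointwise as $h\to\infty$. If the model is stable, $\Psi_A^\varepsilon\to\Psi_A$ pointwise as $\varepsilon\to0$.*

*(c) If the $d_a$ are distinct, the model $(\pi,tW)$ is stable for all but countably many $t>0$. Hence Lebesgue-almost every model is stable, has distinct $d_a$, and has $\det W\ne0$.*

*Proof.* (a) Since $M$ is positive, $Z_{r+s}$ is within constant factors of a product of independent copies of $Z_r$ and $Z_s$. So the limit exists, and its $r$th term is within $C/r$ of it, with $C$ depending only on $M$ and $p$. The function is finite and convex. From $Z_r\ge M_{AA}^{r-1}$ we get $\Psi_A(p')\le\Psi_A(p)+(p'-p)\log\lambda_A$ for $p'>p$.

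(b) The matrices $L$ converge in law, by martingale convergence in the first case and by stability in the second. For fixed $r$, $Z_r^{1-p}$ is a bounded continuous function of them. Now use the uniform error $C/r$.

(c) Let $I(t)$ and $I^\varepsilon(t)$ be the mutual information between the root's class and the unmarked or marked tree. Suppose the root is unmarked. Everything below a marked node is then irrelevant. What remains is a tree with weights $(1-\varepsilon)tW$, in which a node of class $a$ emits independent Poisson$(\varepsilon tM_{ab})$ counts of marked children. Call this channel $\Pi$.

For $t'>t$, thinning the tree with weights $t'W$ produces the same tree with a Poisson$((t'-t)d_a)$ count at each node. Call this channel $\Pi'$. For distributions $u,u'$ on classes and small $\varepsilon$,

$$\mathrm{KL}(u\Pi\,\|\,u'\Pi)\le C\varepsilon\|u-u'\|_1^2\le \mathrm{KL}(u\Pi'\,\|\,u'\Pi').$$

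The first inequality bounds KL by $\chi^2$. The zero output contributes $O(\varepsilon^2)\|u-u'\|_1^2$, and outputs of total count $j\ge1$ contribute $(C\varepsilon)^j\|u-u'\|_1^2$. The second uses Pinsker's inequality and the linear independence of distinct Poisson laws.

Thus $\Pi'$ is less noisy than $\Pi$ in the sense of [14]. By the chain rule, replacing $\Pi$ by $\Pi'$ at one node cannot lower the information about the root. Do this at every node up to a given depth, and let the depth grow. We obtain

$$I(t)\le I^\varepsilon(t)\le I(t')+\varepsilon\log k.$$

So $I$ is monotone, and $I^\varepsilon(t)\to I(t)$ at its continuity points. There Pinsker's inequality gives stability. The last assertion follows from Fubini's theorem. □

## 3. QUERY ANALYSIS OVER HETEROGENEOUS CLIQUE STRUCTURES

### 3.1. Lower bound

Fix a stable base model, a refinement that splits only $A$, and $0<\beta<\alpha_A$. Drop the index $A$ from $\phi,\theta,\lambda$. By (3) and Proposition 1, we can choose $p>p_A$ and small $\eta,\varepsilon>0$ so that

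$$\Psi_A^\varepsilon(p)<0,\qquad q:=\frac p{2-2\eta}>2,\qquad \beta\,(2-2/q)<1.\tag{4}$$

Set $\ell=\lceil\log^2n\rceil$ and $N=\ell\lceil n^\beta\rceil$. Let $c_1$ be half the smallest proportion in the refinement.

We replace the graph by a forest in which some nodes are identified, in the spirit of [15]. Take an infinite sequence of independent $\varepsilon$-marked trees, with root labels drawn from the clique proportions. Write $Q$ for probabilities under the base model and $P$ under the refinement. Under $Q$, labels are classes and $(\tilde\pi,\tilde W)$ means $(\pi,W)$. Let $\mathcal T$ consist of the shapes, the marks and the classes of marked nodes. By (T), it has the same law under $P$ and $Q$.

A player *opens* $N$ nodes in turn, numbered $1,\dots,N$. Each is a root or a child of an opened node. Let $m_t$ indicate that node $t$ is marked. When $t$ is opened:

1. It is *linked* to at most one earlier node. Node $v$ is chosen with probability $m_tm_v/(c_1n\varepsilon\varepsilon_{tv})$, where $\varepsilon_{tv}$ is the probability that $m_v=1$ given the earlier links.
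2. If it is linked to a fresh node $v$, it becomes a *copy* of $v$ with probability $c_1\mathbf 1[\sigma_t=\sigma_v]/\tilde\pi_{\sigma_v}$. A node that is not a copy is *fresh*.

The player may use private coins, the offspring numbers of opened nodes, and these outcomes. The purpose of the marks is that $\mathcal T$ contains the classes of both ends of every link.

**Lemma 2.** *The experiment is well defined, and each link probability is at most $C/n$. For every algorithm with $n^\beta$ queries there is a player, the same under $P$ and $Q$, who reproduces its view up to total variation $o(1)$ and opens at most $\ell$ children of any node.*

*Proof.* The marks $m_t$ are independent Bernoulli$(\varepsilon)$ variables. Suppose that $\varepsilon_{sv}\ge\varepsilon/2$ at all earlier steps. Changing $m_v$ from 0 to 1 then multiplies the probability of any link history by at least $1-O(N/n)$. Hence $\varepsilon_{tv}\ge\varepsilon/2$, and the first claim follows by induction.

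After averaging over marks, each earlier node is chosen with probability $1/(c_1n)$, independently of earlier links and of the labelled trees. So $t$ copies a fresh $v$ with probability $\mathbf 1[\sigma_t=\sigma_v]/(n\tilde\pi_{\sigma_v})$.

Assume no query is repeated. Each vertex seen by the algorithm is represented by a fresh node. If an unseen vertex is queried, open roots until one is fresh, and let it represent that vertex. To answer a query, open all children of the representative and report:

- the previously queried vertices that listed this vertex;
- the seen, unqueried vertices whose representatives are copied by a child;
- a uniformly chosen unseen vertex for each fresh child.

Abort if a query needs more than $\ell$ nodes, which has probability $O(1/n)$. At the end, open unused roots to reach $N$ nodes.

For the comparison, reveal the labels of seen vertices in both experiments. Condition the graph on its label counts $n_y=\tilde\pi_yn+\tilde O(\sqrt n)$. Let $s_y$ count the seen vertices of label $y$, and consider a query at label $x$.

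A seen, unqueried vertex of label $y$ is reported with probability $\tilde W_{xy}/n$ in the graph and $1-e^{-\tilde W_{xy}/n}$ in the simulation. The number of new neighbors of label $y$ is Binomial$(n_y-s_y,\tilde W_{xy}/n)$ in the graph. In the simulation it is Poisson$(\tilde W_{xy}(\tilde\pi_y-s_y/n))$, unless a child copies a sibling, which has probability $O(1/n)$. Apart from that event, these variables are independent in each experiment. An unseen queried vertex has label probabilities proportional to $n_y-s_y$ and to $\tilde\pi_yn-s_y$, respectively.

Each query therefore has conditional squared Hellinger distance $\tilde O(1/n)$, uniformly over common histories. The Hellinger affinity of the two views is at least $(1-\tilde O(1/n))^{n^\beta}\to1$. □

Given $\mathcal T$, the classes form a Markov chain down each tree. The transition into $v$ is proportional to $M_{ab}$ times the likelihood of the marked subtree of $v$ under class $b$. Since $M$ is positive, each row of this transition matrix is at least $c_0$ times any other, for a constant $c_0>0$. Put

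$$\vartheta_v=\lambda\,P(v\text{ has class }A\mid\text{its parent has class }A,\ \mathcal T)\le\lambda.$$

If $y$ is the parent of $v$, then (T) gives

$$E_P[\phi(\sigma_v)\mid\sigma_y,\mathcal T]=\vartheta_v\,\phi(\sigma_y).\tag{5}$$

For a descendant $u$ of $z$, let $G(z,u)$ be the product of $\vartheta_v$ along the path from $z$ to $u$, omitting $z$. Set $G(z,z)=1$, and $G(z,u)=0$ for all other $u$.

**Lemma 3.** *Under $Q$, whp every opened node $z$ has $\Sigma_z:=\sum_uG(z,u)^p\le n^{o(1)}$.*

*Proof.* Given its class, a newly opened node has an independent marked subtree. So it suffices to show that $\Sigma_z$ has all moments finite when $z$ is a root of any class.

Let $u$ have depth $r+1\ge2$, side trees $S_1,\dots,S_r$ and subtree $S_{r+1}$. If some $S_i$ is in the part singular to the class-$A$ law, then $G(z,u)=0$. Otherwise Bayes' rule gives

$$G(z,u)=\frac{\theta^{r+1}}{e_A^{\mathsf T}ML(S_1)\cdots ML(S_{r+1})\mathbf 1}\le\frac{C\theta^r}{Z_r}.$$

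In the path formula, summing over classes weights the class-$A$ law of the side trees by at most $CZ_r$. So for any nonnegative function $\Xi_u$ of the subtree at $u$,

$$E\sum_uG(z,u)^p\,\Xi_u\le C\Big(1+\sum_{r\ge1}\theta^{rp}EZ_r^{1-p}\Big)\max_bE_b\Xi,\tag{6}$$

where $E_b$ refers to a root of class $b$. The series converges by (4). Taking $\Xi=1$ bounds the first moment.

For the $j$th moment, group $j$-tuples of nodes by their last common ancestor $u$. This gives $\Sigma_z^j\le\sum_uG(z,u)^p\Xi_u$, where

$$\Xi_u=\Big(1+\sum_y\Sigma_y\Big)^j-\sum_y\Sigma_y^j$$

and $y$ ranges over the children of $u$. Each $\Sigma_y$ appears with degree less than $j$. Hence $E_b\Xi<\infty$ by induction, and (6) applies. □

Consider the multigraph on the opened nodes formed by tree edges and links. Give the tree edge into $v$ weight $\vartheta_v^{2-\eta}$, and each link weight $\Lambda=\log^3n$. An edge set is *$S$-admissible* if every node of $S$ has positive degree and no other node has degree one. Let $B(S)$ be the sum, over $S$-admissible sets, of the product of their weights. The empty set contributes 1 to $B(\emptyset)$.

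Likelihood ratios of this kind have expansions over cycles, as used in [9]. Under adaptive queries the terms need not be orthogonal. The next lemma shows that they can nevertheless be added in squares, at a cost of $\Lambda$ per link.

**Lemma 4.** *If the final value of $B(\emptyset)$ tends to 1 in $Q$-probability, then the joint laws of $\mathcal T$ and the outcomes under $P$ and $Q$ are at total variation distance $o(1)$.*

*Proof.* Fix the coins and $\mathcal T$. Only the copy decisions differ between $P$ and $Q$. At a link $tv$, the ratio of their conditional probabilities is

$$1+\xi\,\phi(\sigma_t)\cdot\phi(\sigma_v).$$

Here $\xi=0$ unless $v$ is fresh and both ends have class $A$. In that case $\xi=1$ for a copy and $\xi=-c_1/(\pi_A-c_1)$ otherwise. Thus $|\xi|\le1$, and $\xi$ is conditionally centered under $Q$. Let $F$ be the product of these factors so far.

Use a dictionary of three kinds of functions of a label: the constant 1, the *passive* indicators of proper nonempty sets of classes, and the *active* coordinates of $\phi$. A product of two of them is a linear combination of dictionary functions with bounded coefficients. The product of an active and a nonactive function is that active function or zero.

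A *word* $f$ assigns a dictionary function $f_v$ to each opened node. Let $|f|$ count its nonconstant entries, and let $S(f)$ be its set of active nodes. For a large constant $K$, define

$$X(f)=\Big\langle F\prod_vf_v(\sigma_v)\Big\rangle,\qquad R(f)=\frac{X(f)^2}{K^{|f|}B(S(f))},\qquad\Phi=\sum_fR(f)^\ell.$$

The brackets average the labels under $P(\cdot\mid\mathcal T)$, with the history held fixed. The likelihood ratio is $X(1)$, for the constant word. The bounds below also show that $X=0$ whenever $B=0$, and we then set $R=0$.

We use the following observation twice.

(∗) Suppose $S,S'$ agree outside $\{x,y\}$, and $x,y\in S\cup S'$. Adding a new edge $xy$ to an $S'$-admissible set gives an $S$-admissible set.

*Opening a node $t$ with parent $y$.* If $f_t=1$, then $R(f)$ is unchanged. Otherwise let $R^*$ be the largest old ratio among words that agree with $f$ outside $\{t,y\}$.

Suppose $f_t$ is active. By (5) it moves to $y$ with a factor $\vartheta_t$, while (∗) supplies a factor $\vartheta_t^{2-\eta}$ in $B$. If $f_y=1$, this gives $R(f)\le\lambda^\eta R^*$. If $f_y\ne1$, the word gets shorter and $R(f)\le CR^*/K$.

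Suppose $f_t$ is passive. Its conditional mean given $\sigma_y$ is a function of the class of $y$, with values in $[0,1]$ and oscillation at most $1-c_0$. It is therefore a constant in $[0,1]$ plus a nonnegative combination of passive functions with total coefficient at most $1-c_0$. The active set does not change. So $R(f)\le(1-c_0+K^{-1/2})^2R^*$ if $f_y=1$, and $R(f)\le4R^*/K$ otherwise.

If $t$ is a root, an active entry gives $X(f)=0$, and a passive entry divides the ratio by at least $K$.

For large $K$, every new ratio is thus at most $(1-c)R^*$. Each old word is used a bounded number of times. Hence $\Phi$ grows by a factor of at most $1+C(1-c)^\ell$.

*Adding a link $tv$.* Condition on the link. Then $X(f)$ becomes $X(f)+\xi Y$. Here $Y$ is a bounded combination of values $X(f')$, where $f'$ agrees with $f$ outside $\{t,v\}$ and (∗) applies to $S(f),S(f')$. Let $R^*$ and $B^*$ be the largest old values of $R(f')$ and $B(S(f'))$ among these words. For large $n$,

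$$B_{\rm new}\ge B+\Lambda B^*,\qquad 2\ell Y^2\le C\ell K^{|f|+2}R^*B^*\le\tfrac12R^*K^{|f|}(B_{\rm new}-B).\tag{7}$$

Bonami's inequality [16] states that $\|x+\xi y\|_{r}^2\le x^2+(r-1)y^2$ for a random sign $\xi$ and $r\ge2$. By convexity it holds for every centered $\xi$ with $|\xi|\le1$. Taking $r=2\ell$ and using (7) gives

$$\|R_{\rm new}(f)\|_\ell\le\max\{R(f),R^*/2\}.$$

Therefore $E\Phi_{\rm new}\le(1+C2^{-\ell})\Phi$.

*Conclusion.* Initially $\Phi=1$, and there are at most $2N$ updates. By the maximal inequality for nonnegative supermartingales, whp $\Phi\le2^\ell$ throughout. All ratios then stay at most 2.

Apply (7) to the constant word. On this event, the martingale $X(1)$ has predictable quadratic variation at most $B(\emptyset)-1$, which tends to zero in probability. Stopping and Chebyshev's inequality give $X(1)\to1$ in $Q$-probability. The total variation distance is $E_Q(1-X(1))_+\to0$. □

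**Lemma 5.** *For the player of Lemma 2, the final value of $B(\emptyset)$ tends to 1 in $Q$-probability.*

*Proof.* We must sum over nonempty edge sets without leaves. Such a set has $j\ge1$ links and $h$ tree edges. Call it *short* if $h\le j\sqrt{\log n}$, and *long* otherwise.

*Short sets.* Deleting the links leaves at most $j$ trees, since each carries at least two link ends. Describe the set by three items:

- the opening times of the top nodes of these trees, with at most $(eN/j)^j$ choices;
- a depth-first traversal of each tree, with at most $(\ell+2)^{O(h+j)}=(n^{o(1)})^j$ choices;
- $j$ pairs among at most $h+j$ nodes, with at most $(jn^{o(1)})^j$ choices.

When a node is opened, we know whether the description prescribes a link from it to an earlier node, and to which one. So a description is realized with probability at most $(C/n)^j$. The expected weight of all short sets is at most $\sum_{j\ge1}(n^{o(1)}N/n)^j\to0$.

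*From long sets to cycles.* Give tree edges the new weights $\vartheta_v^{2-2\eta}$, and links the weight $\zeta=\Lambda\lambda^{\eta\sqrt{\log n}}$. This does not decrease the weight of a long set. Note that $\zeta\ell\to0$.

Retain each edge independently with probability equal to its new weight. The total weight of leafless sets is the expected number of them that are retained. Let $\chi$ be the dimension of the cycle space of the retained graph. Its 2-core consists of at most $3\chi$ maximal paths or cycles whose interior nodes have degree two. Every leafless set is a union of these, so there are at most $8^\chi$ such sets.

Extend the retained tree edges to a maximal forest. The $\chi$ remaining edges are links. The sum modulo 2 of their fundamental cycles contains all of them, and is a union of edge-disjoint cycles. Summing over all such unions gives

$$E\,8^\chi\le e^\Omega,$$

where $\Omega$ is the total weight of cycles when links have weight $8\zeta$. So the long sets have total weight at most $e^\Omega-1$.

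A cycle is completed by its last link. The compensator of $\Omega$ is therefore at most $C\Theta/n$, where $\Theta$ is the total weight of paths in the final graph. It remains to prove that $\Theta/n\to0$ in probability.

*Paths.* For opened nodes put $\kappa(u,z)=G(z,u)^{2-2\eta}$, and let $\mathsf E$ be the adjacency matrix of the links. A tree path from $u$ to $v$ has weight at most $(\kappa\kappa^{\mathsf T})_{uv}$. Hence

$$\Theta\le N\|\kappa\|^2\sum_{j\ge0}\big(8\zeta\,\|\kappa^{\mathsf T}\mathsf E\kappa\|\big)^j.\tag{8}$$

We bound these norms by level sets, as in the pair-counting estimates on trees of [17]. For $i\ge0$, let $U(z,i)=\{u:2^{-i-1}<\kappa(u,z)\le2^{-i}\}$. By Lemma 3, whp

$$|U(z,i)|\le N_i:=\min(N,n^{o(1)}2^{iq}).$$

Since $\vartheta\le\lambda<1$, for fixed $i$ each node lies in boundedly many of the sets $U(z,i)$. Cauchy–Schwarz then gives, for any weights $g_u\ge0$,

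$$\|\mathrm{diag}(g)^{1/2}\kappa\|\le C\sum_i2^{-i}\Big(\max_z\sum_{u\in U(z,i)}g_u\Big)^{1/2}.\tag{9}$$

With $g=1$, condition (4) yields

$$\frac Nn\|\kappa\|^2\le\frac{CN}n\Big(\sum_i2^{-i}\sqrt{N_i}\Big)^2\le N^{2-2/q}n^{-1+o(1)}\to0.\tag{10}$$

Next let $g_u$ be the number of links at $u$, so that $\|\kappa^{\mathsf T}\mathsf E\kappa\|\le\|\mathrm{diag}(g)^{1/2}\kappa\|^2$. The number of link ends in $U(z,i)$ has increments at most 2 and compensator at most $CN|U(z,i)|/n$. Since $e^x\le1+4x$ on $[0,2]$, it exceeds four times its compensator plus $\ell+i$ with probability at most $e^{-\ell-i}$.

A union bound, (9) and (10) now give $\|\kappa^{\mathsf T}\mathsf E\kappa\|=O(\ell)$ whp. The series in (8) is then at most 2, and (10) gives $\Theta/n\to0$. □

Lemmas 2, 4 and 5 prove the lower bound.

**Theorem 6.** *Let the base model be stable, let $A$ be any clique, and let $\beta<\alpha_A$. Fix any refinement that splits only $A$. For every algorithm making at most $n^\beta$ queries, the views under the two models are at total variation distance $o(1)$.*

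### 3.2. Clique counting

The procedure grows sets of vertices and computes the numerical rank of the matrix of edge counts between them. Edge counts between neighborhoods are used in [18], and the rank of a Gram matrix in [9]. To reach the exponent (3), the growth must be steered.

A *rule* of depth $r\ge1$ is a finite nonempty list of rooted trees of depth $r$, each with a distinguished node at depth $r$. To *expand* a vertex, search breadth-first from it to depth $r$ through vertices not yet reached, querying only those at depth less than $r$. A vertex at depth $r$ is *selected* if the search tree, with that vertex distinguished, is isomorphic to an entry of the list.

Apply a rule to the tree of the base model. The expected numbers of selected nodes, by class of root and class of node, form a positive matrix. Let $D$ be its Perron eigenvalue. Let $\mu_A$ be $\lambda_A^r$ times the expected number of selected nodes whose whole path has class $A$, given a root of class $A$. Then $\mu_A\le D$.

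**Lemma 7.** *If $p>1$ and $\Psi_A(p)>0$, some rule has $D>1$ and $\mu_A>D^{1-1/p}$.*

*Proof.* Fix $h\ge1$ with $\Psi_A^{(h)}(p)>0$. Give a node at depth $r+h$ the score $\Gamma=\theta_A^r/Z_r\le C$, computed from its side trees $S_1,\dots,S_r$ cut at depth $h$. For side trees of class $A$ and large $r$, we have $\theta_A^rE\Gamma^{p-1}\ge e^{cr}$.

Scores below $e^{-Cr}$ contribute at most 1 to this quantity. So one of $O(r)$ dyadic intervals $(\gamma/2,\gamma]$ has probability $P_\gamma$ with $\theta_A^rP_\gamma\gamma^{p-1}\ge e^{cr/2}$. Select the nodes whose scores lie in that interval. By the path formula,

$$\mu_A=\theta_A^{r+h}P_\gamma,\qquad D\le C_h\,\theta_A^rP_\gamma/\gamma.$$

Thus $\mu_A^p/D^{p-1}>1$ for large $r$. By monotone convergence this remains true for a finite sublist. Since $\mu_A\le D$, it also forces $D>1$. □

Enumerate all rules by total number of nodes, so that the $j$th has depth at most $j$. Given $\beta\in(1/2,1)$, put $m=\lceil n^\beta\rceil$ and $n_0=\lceil e^{\sqrt{\log n}}\rceil$. For each positive integer $J\le\log\log n$, perform the following run afresh.

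1. Fix disjoint seed sets, $J$ of size $n_0$ and $J$ of size $m$. All seeds count as reached.
2. *Long crawls.* For $j\le J$, start from the $j$th small seed set. Expand the current generation in order with rule $j$. The selected vertices, in order of selection, form the next generation. Stop when a generation has at least $m$ vertices, or after $\lceil\log^2n\rceil$ generations. Divide the last generation into $n_0$ *final sets* according to seed.
3. *Short crawls.* For $j\le J$, expand the $j$th large seed set to depth one. The children of those seeds that have exactly $j$ children form one final set.
4. Suppose there are $u$ final sets, of total size $m'$. Query their vertices. Form the $u\times u$ matrix whose entries count ordered adjacent pairs between two final sets. Count its singular values that exceed $u(1+m'/\sqrt n)\log^2n$.

Return the largest count over all runs, denoted $\hat k$.

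**Theorem 8.** *Let $\beta\in(1/2,1)$. On every model of Section 2, whp the procedure takes $n^{\beta+o(1)}$ time and queries, and $\hat k$ is at most the number of cliques.*

*Suppose further that the base model has distinct $d_a$ and $\det W\ne0$. Consider any refinement in which every split clique $A$ has $\alpha_A<\beta$. Then whp $\hat k$ equals the number of cliques of the refinement.*

*Proof.* Whp all degrees are at most $\log n$. An expansion then costs $n^{o(1)}$, which gives the time bound.

*The count matrix.* Let $\tilde k$ be the number of labels, and let $Y$ be the $\tilde k\times u$ matrix of label counts in the final sets. Condition on the labels and on steps 1–3 of a run. No pair of final vertices has been examined in that run. So the count matrix has mean $Y^{\mathsf T}\tilde WY/n$, up to $O(1)$ on the diagonal.

By Bernstein's inequality, whp in all runs the count matrix differs from $Y^{\mathsf T}\tilde WY/n$ by less than the threshold of step 4 in operator norm. Hence $\hat k\le\tilde k$.

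For the second claim choose $p>4$ with $\beta(1-2/p)>1/2$ and $p<p_A$ for every split $A$. Fix $J\ge k$ large enough to include a rule from Lemma 7 for each split $A$. In this run the threshold is $mn^{-1/2+o(1)}$. By (1), $\tilde W$ is invertible. So it suffices to show that the $\tilde k$th singular value of $Y$ satisfies

$$s_{\tilde k}(Y)\ge m^{1-1/p}n^{-o(1)}.\tag{11}$$

*One expansion.* Let $z_x$ be the number of unreached vertices of label $x$, divided by $n$. Only $\tilde O(m)$ vertices are reached. So $z$ stays within $\omega=n^{-(1-\beta)/2}$ of $\tilde\pi$, and its total variation over time is at most $\omega$.

Given the labels and the past, a labelled search tree is within total variation $O(1/n)$ of the Poisson tree with means $\tilde W_{xy}z_y$. This is the usual binomial–Poisson coupling at fixed depth.

Consider the sum of a bounded function of the labels, over the selected nodes or over all newly reached nodes. Its second moment is bounded. So its conditional mean is within $O(n^{-1/2})$ of the Poisson mean. The latter is Lipschitz in $z$, as one sees by differentiating the Poisson likelihood.

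Truncate these sums at a power of $\log n$ and apply Azuma's inequality. Whp, in each list of expansions considered below and for every $i$, the total over the first $i$ expansions is within $\tilde O(\sqrt i)$ of the sum of the Poisson means. We work on this event, and on the corresponding concentration event for the independent vertex labels.

*Sizes.* Apply this estimate to the Perron eigenvector of a rule. If generation $t$ has size $g_t$, its weighted size is multiplied by $D+O(\omega)$, with additive error $\tilde O(\sqrt{g_t})$.

If $D\le1$, the crawl reaches only $\tilde O(n_0)$ vertices. If $D>1$, then $g_t\asymp n_0D^t$, because $n_0$ exceeds every power of $\log n$. Such a crawl ends at a time $T=O(\log n)$ with $g_T\asymp m$.

*Imbalance.* Fix a split clique $A$, and write $\phi(U)=\sum_{v\in U}\phi^A(\sigma_v)$. Let $s_A$ be the largest value of $n_0\mu_A^T$ among long crawls with $D>1$. By the choice of $J$, we have $s_A\ge cm^{1-1/p}$. Let $H$ be the maximum over time of $|\phi(\text{reached vertices})|$.

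Obtain $\bar z$ from $z$ by redistributing the mass of class $A$ according to $\nu$. Then $|z-\bar z|=\tilde O(n^{-1/2}+H/n)$. In the Poisson tree with proportions $\bar z$, labels inside $A$ propagate as in (T). So expanding $v$ in that tree gives

$$E\,\phi(\text{selected})=\mu(\bar z)\,\phi^A(\sigma_v),$$

where $\mu$ is a Lipschitz scalar function with $\mu(\tilde\pi)=\mu_A$.

Divide each long crawl into *groups* according to the label of the seed. Treat each short crawl as one group. For generation $t$ of a group, let $y_t$ be its $\phi$-sum, and let $I_t$ be the maximum of $|\phi(U)|$ over its initial segments $U$. Summation by parts, using the bound on the variation of $z$, gives

$$\phi(\text{selected from }U)=\mu_A\,\phi(U)+\tilde O\big(\omega I_t+\sqrt{g_t}+g_tH/n\big).\tag{12}$$

The same estimate holds for all vertices reached from $U$, with another constant in place of $\mu_A$.

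For a long crawl with $D>1$, put $\bar\mu=\max(\mu_A,\sqrt D)\le D$. Then $n_0\bar\mu^T\le s_A+O(\sqrt{n_0m})\le2s_A$, and

$$\sum_{t<T}\bar\mu^{\,T-1-t}\big(\sqrt{g_t}+g_tH/n\big)=\tilde O\big(s_A/\sqrt{n_0}+mH/n\big).$$

An initial segment of the next generation differs by $\tilde O(1)$ vertices from a set on the left of (12). Iterating (12) therefore gives

$$\bar\mu^{\,T-t}I_t\le Cs_A+\tilde O(mH/n).$$

For short crawls, $I_0=\tilde O(\sqrt m)$. Sum the version of (12) for reached vertices over all groups and generations, and add the seeds and the crawls with $D\le1$. This gives $H=\tilde O(s_A+mH/n)$, and so $H=\tilde O(s_A)$.

Iterating (12) once more, we conclude that

$$y_T=\mu_A^Ty_0+o(s_A)\tag{13}$$

for every group of a long crawl with $D>1$. Likewise, the final set of a short crawl has $\phi$-sum $o(s_A)$.

*Rank.* Express the rows of $Y$ in the basis of class indicators and coordinates of the $\phi^A$. Divide the class rows by $m$ and the $\phi^A$ rows by $s_A$.

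The first $k$ short crawls give columns whose $\phi$ entries are $o(1)$. Their class entries converge to

$$\sum_a\pi_ae^{-d_a}\frac{d_a^{\,j-1}}{(j-1)!}M_{ab},\qquad 1\le j,b\le k.$$

This matrix is invertible, by the Vandermonde determinant and $\det M\ne0$.

For each split $A$, take the crawl attaining $s_A$. For each label $x$ in $A$, add up its columns whose seeds have label $x$. The resulting column has bounded class entries. By (13), its $\phi^A$ entries are $\tilde\pi_x\phi^A(x)+o(1)$. Its $\phi^{A'}$ entries are $o(1)$ for every other split clique $A'$, since there $y_0=0$.

The vectors $\phi^A(x)$ span their space. Up to $o(1)$, these columns thus form a bounded block triangular matrix whose diagonal blocks are fixed and have full row rank. Its $\tilde k$th singular value is bounded below. Each column is a sum of at most $n_0$ columns of $Y$, over disjoint index sets. Undoing the scaling gives $s_{\tilde k}(Y)\ge cm^{1-1/p}/\sqrt{n_0}$, which is (11). □

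**Corollary 9.** *Let the base model be stable, with distinct $d_a$ and $\det W\ne0$, as almost every model is. Put $\alpha=\max_A\alpha_A$, and consider estimators of the number of cliques that are correct whp on every refinement. For each $\beta<\alpha$, every such estimator makes more than $n^\beta$ queries whp, even on the base model. For each $\beta\in(\alpha,1)$, the procedure above is such an estimator, and it runs in time $n^{\beta+o(1)}$ whp.*

*Proof.* Suppose that, along a subsequence, an estimator stops within $n^\beta$ queries on the base model with probability bounded away from zero. Split a clique with $\alpha_A>\beta$ in two. By Theorem 6, the estimator still returns $k$ with probability bounded away from zero, which is a contradiction. The second claim is Theorem 8. □

## 4. EXAMPLES AND COMPARISON

### 4.1. Explicit bounds

Let $\varrho$ be the Perron eigenvalue of $M$.

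**Proposition 10.** *For $p>1$,*

$$p\log\theta_A-(p-1)\log\varrho\ \le\ \Psi_A(p)\ \le\ p\log\theta_A-(p-1)\log M_{AA}.$$

*The first inequality is strict if $k\ge2$ and the $d_a$ are distinct. Also, with $X\sim\mathrm{Poisson}(d_A)$,*

$$\Psi_A(p)\ge p\log\theta_A+\log E\Big[\Big(\max_a\sum_bM_{ab}\,e^{d_A-d_b}(d_b/d_A)^X\Big)^{1-p}\Big].\tag{14}$$

*Proof.* The upper bound follows from $Z_r\ge M_{AA}^{r-1}$.

Since $M$ is positive, the laws $\mathsf T_b$ are mutually absolutely continuous. Let $v$ be the right Perron vector of $M$. Let $\mathsf H_r$ be the law of $r$ trees whose root classes follow the stationary Markov chain with transitions $M_{ab}v_b/(\varrho v_a)$. Then $Z_r\asymp\varrho^r\,d\mathsf H_r/d\mathsf T_A^{\otimes r}$. Hence

$$\Psi_A(p)=p\log\theta_A-(p-1)(\log\varrho-\mathcal R_p),\tag{15}$$

where $\mathcal R_p\ge0$ is the order-$p$ Rényi divergence rate of $\mathsf T_A^{\otimes r}$ from $\mathsf H_r$.

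If $k\ge2$ and the $d_a$ are distinct, the root degree has different marginal laws under these two measures. By concentration for finite Markov chains, some event has probability tending to one under the first and at most $e^{-cr}$ under the second. Data processing gives $\mathcal R_p>0$.

For (14), apply Jensen's inequality conditionally on the root degrees, and bound the matrix product by the product of maximum row sums. □

So $\theta_A^4>\varrho^3$ implies $\alpha_A<1$, while $\theta_A^4\le M_{AA}^3$ implies $\alpha_A=1$. For $k=1$ the bounds coincide. The base is then an Erdős–Rényi graph of degree $d$, and its refinements are planted partitions. The exponent is $\log d/(2\log(d\lambda^2))$ if $d\lambda^4>1$, and 1 otherwise.

### 4.2. Comparison with spectral conditions

Splitting $A$ adds the eigenvalue $\theta_A$ to the mean matrix. The Kesten–Stigum condition for this eigenvalue is $\theta_A^2>\varrho$. Formula (15) replaces $\varrho$ by the smaller effective growth rate $\varrho e^{-\mathcal R_p}$, and the gain can be large.

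For example, take two equal cliques with out-weights 2 and in-weights $10$ and $2t$. Then

$$M=\begin{pmatrix}5&1\\1&t\end{pmatrix},\qquad\theta_1=4,\qquad\theta_2=t-1.$$

As $t\to\infty$, (14) and the upper bound give $\Psi_1(p)\to p\log4-(p-1)\log5$. Hence $\alpha_1\to\log5/(2\log3.2)<0.7$. The first lower bound in Proposition 10 gives $\alpha_2\to1/2$. For large $t$, every refinement is therefore counted whp in time $n^{0.7+o(1)}$. Yet $\theta_1^2=16<\varrho$, so a split of the first clique lies below the Kesten–Stigum threshold of the whole graph.

The condition in [1] combines all cliques through a harmonic mean. For the cost of counting, each clique has its own exponent and the largest one decides.

## 5. CONCLUSION

For almost every bounded-degree heterogeneous clique model, a count that is valid on all refinements can be obtained with $n^{1-\Omega(1)}$ queries exactly when $\Psi_A(4)>0$ for every clique. The optimal exponent is then $\max_A p_A/(2p_A-4)$, and it can be approached without knowing the model parameters. We have not determined the $n^{o(1)}$ factors, or the exponent on the exceptional parameter set. That set includes base models in which two cliques have equal expected degrees.
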